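# On the lift-and-project rank of multi-index assignment polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We investigate how far lift-and-project methods can go in proving that an assignment problem has no solution. We show that, for every sufficiently large $n$, the sum-of-squares (Lasserre) hierarchy cannot refute the incidence equations of a projective plane of order $n$ in degree $n^c$, where $c>0$ is an absolute constant. The same bound holds for a polynomial-size formulation of the planar assignment problem with $4\le k\le n+1$ indices. For the orders excluded by the Bruck–Ryser theorem, the degree needed is therefore $n^{\Theta(1)}$. Further, for fixed $s\ge2$ and large $n$, each level $1\le t\le n^{1/(4s+5)}$ of the Sherali–Adams hierarchy of the $(k,s)$ assignment problem is feasible if and only if $k\le n+s-1$.

*AMS classification:* 90C10; 90C22; 90C57; 05B15; 05B25

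*Keywords:* Multi-index assignment; Lift-and-project; Sum of squares; Projective plane

## 1. Introduction

Many existence questions of design theory are feasibility questions for assignment problems. The $(k,s)$ assignment problem of order $n$, studied by Appa, Magos and Mourtos [2], concerns $k$ sets of size $n$. It asks for a family of $k$-tuples containing every choice of $s$ elements from different sets exactly once. Its solutions are the orthogonal arrays of index one or, equivalently, the (not necessarily linear) MDS codes. In the planar case $s=2$, they are sets of $k-2$ mutually orthogonal Latin squares (MOLS). If also $k=n+1$, they are projective planes of order $n$.

For $s\ge2$, a solution requires $k\le n+s-1$. This bound is due to Bush [5] and appears as Proposition 8 of [2]. It is not sufficient. Equality is impossible for odd $n$ and $3\le s\le n$ [5]. There is no plane of order $n\equiv1,2\pmod4$ unless $n$ is a sum of two squares [4], and there is none of order 10 [10].

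It is natural to seek further conditions through convex optimisation. Linear programming yields a proof that there are no two orthogonal Latin squares of order 6 [1]. Delsarte's method, followed by a parity argument, excludes the plane of order 6 but is inconclusive for orders 10 and 12 [13]. Semidefinite bounds have recently excluded several strongly regular graphs [12]. The systematic ways of strengthening a relaxation are the hierarchies of Sherali and Adams [16] and of Lasserre [11]. Both detect every infeasible 0–1 system eventually, so the question is the level at which they do so.

In this paper, we show that for large $n$ this level is at least a fixed power of $n$. Our main result is that the sum-of-squares hierarchy cannot refute the incidence equations of a plane of order $n$ in degree $n^c$, whether or not the plane exists. Thus, in this formulation, neither the Bruck–Ryser theorem nor the prime power conjecture has low-degree semidefinite proofs. For every fixed $s\ge2$, we also show that polynomially many Sherali–Adams levels of the model of [2] prove Bush's bound and nothing more.

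The closest lower bounds concern parity [7], symmetric counting problems [14] and rank principles [9]. We borrow three ideas:

- The special role of configurations with all degrees at least three goes back to Hall [8], and Glynn [6] reduced the counting of configurations in a plane to these.
- The reduction of positivity to polynomials with few distinguished vertices comes from [14,15].
- Estimating graph-indexed moments by powers of $n$ follows work on planted clique [3].

Our main step is to prescribe finite differences of the weights of *induced* configurations, and to control them by a potential that survives the removal of a vertex.

Section 2 gives the formulations. Section 3 treats the linear hierarchy for general $s$. Section 4, which is independent of Section 3, treats the semidefinite hierarchy in the planar case.

## 2. The $(k,s)$ assignment problem and its relaxations

### 2.1. Mathematical formulation

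Let $2\le s<k$, let $M_1,\dots,M_k$ be disjoint $n$-sets of *symbols*, and call the elements of $\Omega=M_1\times\dots\times M_k$ *words*. For a set $S$ of indices, $m^S$ denotes a choice of one symbol from each $M_i$, $i\in S$, and $c^S$ denotes the restriction of a word $c$ to $S$. The constraints are

$$\sum\{x_c: c^S=m^S\}=1\qquad\text{for all } m^S \text{ with } |S|=s. \tag{1}$$

Their non-negative solutions form the polytope $P_n^{(k,s)}$, whose integer hull is $P_{n;I}^{(k,s)}$.

Level $t$ of the Sherali–Adams hierarchy is *feasible* if there are numbers $y(E)\ge0$, for $E\subseteq\Omega$ with $|E|\le t+1$, such that $y(\emptyset)=1$ and

$$\sum\{y(E\cup\{c\}):c^S=m^S\}=y(E)\qquad(|E|\le t,\ |S|=s). \tag{2}$$

The usual constraints with factors $1-x_c$ follow, because (1) writes $1-x_c$ as a sum of variables.

### 2.2. Planar problems and related structures

For $s=2$ and $k\ge4$, a polynomial-size formulation uses variables $x_{m^S}$ with $2\le|S|\le4$:

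$$x_{m^S}^2=x_{m^S},\qquad x_{m^S}=1\ \ (|S|=2),\qquad x_{m^S}=\sum_{m\in M_i}x_{m^S,m}\ \ (|S|\le3,\ i\notin S). \tag{3}$$

The index sets $\{1,2,i\}$ define Latin squares, and the sets $\{1,2,i,j\}$ make them orthogonal. Conversely, the marginals of an integer point of $P_n^{(k,2)}$ satisfy (3). Hence (3) is solvable if and only if $P^{(k,2)}_{n;I}\ne\emptyset$.

For planes, let $N=n^2+n+1$. Take $N$ *points* and $N$ *lines*, which form two *sides* and are together called *vertices*. Each point–line pair $e=uv$ has a variable $z_e$. Write $z^G=\prod_{e\in G}z_e$ and $(\lambda_0,\lambda_1,\lambda_2)=(N,n+1,1)$. The incidence equations are

$$z_e^2=z_e,\qquad z^C=0\ \text{ for every 4-cycle } C, \tag{4}$$

$$\sum_v\prod_{u\in J}z_{uv}=\lambda_{|J|}. \tag{5}$$

Here $J$ is any set of at most two vertices of one side, and $v$ runs over the other side.

A *pseudo-expectation of degree $d$* for a system of equations is a linear functional $\tilde E$ on the polynomials of degree at most $d$ with the following properties. It has $\tilde E1=1$, it vanishes on the multiples of the equations of degree at most $d$, and $\tilde Eq^2\ge0$ whenever $\deg q\le d/2$. Its existence rules out a sum-of-squares refutation of degree $d$.

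We write $[\,\cdot\,]$ for the indicator of a statement and $(\zeta)_j$ for a falling factorial.

## 3. The $(k,s)$ assignment polytope

In this section $s\ge2$ is fixed, $n$ is large, and implied constants depend only on $s$.

**Proposition 1.** *If level 1 is feasible, then $k\le n+s-1$.*

**Proof.** Choose $b$ with $y(\{b\})>0$. The vector $x_c=y(\{b,c\})/y(\{b\})$ lies in $P_n^{(k,s)}$ and has $x_b=1$. It therefore vanishes on every other word that agrees with $b$ in $s$ coordinates.

Fix $s-2$ coordinates. The words $c\ne b$ agreeing with $b$ on them have total weight $n^2-1$. Those that also agree with $b$ on a given further coordinate have weight $n-1$. No word of positive weight is counted for two further coordinates. Hence $(k-s+2)(n-1)\le n^2-1$. □

For the converse, let $k=n+s-1$, $T=\lfloor n^{1/(4s+5)}\rfloor+1$ and $\mathcal A=\{0,\dots,s-1\}\setminus\{s-2\}$. A tuple of words $(c_a)_{a\in V}$, $|V|\le T$, is *admissible* if the number of agreements of any two members lies in $\mathcal A$. A function on $\Omega$ has *degree at most $s$* if it lies in the row space of (1).

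We seek a function $y$ on admissible tuples, with $y(\emptyset)=1$, that is invariant under permutations of the coordinates, of each $M_i$ and of $V$. It must satisfy

$$\sum_c y(E,c)h(c)=y(E)L_E(h),\qquad L_E(h)=n^{s-k}\sum_{c\in\Omega}h(c)-\sum_{b\in E}h(b), \tag{6}$$

for every admissible $E$ of length less than $T$ and every $h$ of degree at most $s$. We set $y=0$ on inadmissible tuples. Taking for $h$ a row of (1) then gives (2).

Each coordinate partitions $V$ according to the symbols it carries. The *rank* of a partition is $|V|$ minus its number of blocks. A coordinate of rank one has a single non-trivial block, a pair $e$, which we call its *type*. Let $\zeta_e$ be the number of coordinates of type $e$.

The *skeleton* $\sigma$ records the coordinates of rank at least two, with their partitions. Let $|\sigma|$ be their number, $r(\sigma)$ the sum of their ranks, and $\xi_e$ the number of them at which the pair $e$ lies within a block. A tuple is admissible if and only if $\xi_e+\zeta_e\in\mathcal A$ for all $e$. The data $(\sigma,\zeta)$ determine its orbit, and all such data occur because $n$ is large.

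For $0\le\xi\le s-1$, let $\mu_\xi$ be the distribution of the number of fixed points of a random permutation of $s-1-\xi$ letters. Its support $\{\zeta\ge0:\xi+\zeta\in\mathcal A\}$ has $\delta_\xi+1$ elements, where $\delta_\xi=\max\{s-2-\xi,0\}$. Moreover,

$$(\zeta)_d\,\mu_\xi(\zeta)=\mu_{\xi+d}(\zeta-d)\qquad(0\le d\le s-1-\xi). \tag{7}$$

In particular, the corresponding factorial moments equal 1. Let $q^\xi_0=1,q_1^\xi,\dots,q^\xi_{\delta_\xi}$ be the orthonormal polynomials of $\mu_\xi$.

A *diagram* $(\sigma,H)$ consists of a skeleton with all $\xi_e\le s-1$ and integers $0\le H_e\le\delta_{\xi_e}$. The *degree* of $a\in V$ is $\sum_{e\ni a}H_e$ plus the number of partitions of $\sigma$ in which $a$ is not a singleton. The diagram is *closed* if $V\ne\emptyset$ and all degrees exceed $s$. Put

$$m(\sigma,f)=n^{r(\sigma)-s|V|}\sum y\cdot f(\zeta),\qquad q_H(\zeta)=\prod_e q^{\xi_e}_{H_e}(\zeta_e),\qquad m(\sigma,H)=m(\sigma,q_H),$$

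the sum being over the tuples with skeleton $\sigma$.

**Lemma 2.** *Exactly one function $y$ as above has $m(\sigma,H)=[H=0]$ for all closed diagrams.*

**Proof.** We use induction on $|V|$. Symmetry in $V$ will follow from uniqueness.

Call $F:\Omega^V\to\mathbb R$ invariant if it is preserved by permutations of coordinates and symbols, and put $y[F]=\sum y\cdot F$. If $F$ has degree at most $s$ in $c_a$, let $L^aF$ be the function $E\mapsto L_E(F(E,\cdot))$. By averaging, (6) is equivalent to

$$y[F]=y[L^aF] \tag{8}$$

for all $a$ and all invariant $F$ of degree at most $s$ in $c_a$.

Let $\tau$ be a list of partitions of positive rank. Let $F_\tau$ count the assignments of distinct coordinates to its members such that each member refines the partition at its coordinate. Call $a$ *low* in $\tau$ if it is a non-singleton in at most $s$ members. The functions in (8) are spanned by the $F_\tau$ in which $a$ is low.

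A diagram gives a *reduced* list, consisting of the partitions of $\sigma$ and $H_e$ partitions of type $e$ for each $e$. On tuples whose skeleton is $\sigma$, up to permuting coordinates, its $F_\tau$ is a positive multiple of $\prod_e(\zeta_e)_{H_e}$. It vanishes on all other tuples whose skeleton has rank at most $r(\sigma)$. By triangularity, the reduced $F_\tau$ form a basis of the invariant functions on admissible tuples.

For a reduced list with a low element $a$, define $y[F_\tau]$ by (8). This does not depend on $a$. Indeed, if $a'$ is also low, applying (6) to $c_{a'}$ gives

$$y[L^aF_\tau]=y\big[E'\mapsto(L_{E'}\otimes L_{E'})F_\tau\big]-y\big[F_\tau|_{c_a=c_{a'}}\big],$$

where $E'$ omits both positions. This is symmetric in $a,a'$. The remaining values $y[F_\tau]$ are uniquely determined by the conditions on closed diagrams, taken in decreasing order of $r(\sigma)$ and increasing order of $H$.

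It remains to prove (8) for a non-reduced list $\tau$ in which $a$ is low. We use induction on its length. There are two cases.

(i) *Some pair $e$ lies within a block in at least $s$ members.* Then $F_\tau$ vanishes on admissible tuples. So does $L^aF_\tau$, which is clear if $a\notin e$. If $e=\{a,b\}$, each term of $F_\tau(E,\cdot)$ is a multiple of a row of (1) containing $c_b$, and $L_E$ of that row is $1-1=0$.

(ii) *Some pair $e$ lies within a block in exactly $s-1$ members, one of which has type $e$.* Delete that member. For each assignment of the remaining list, let $S$ be the $s-2$ coordinates assigned to the members containing $e$ in a block. Multiply the corresponding term by $Y-1$, where $Y$ counts the agreements of $e$ outside $S$. The sum $F$ of these products is $F_\tau$ plus a combination of functions of shorter lists in which $a$ is low.

Clearly $F$ vanishes on admissible tuples, and so does $L^aF$ if $a\notin e$. If $e=\{a,b\}$, each term of $F(E,\cdot)$ is a multiple of

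$$h(c)=[c^S=c_b^S]\,u(c)\,(Y-1),$$

where $u$ is 1 or the indicator of one symbol in a coordinate outside $S$. There are $n+1$ coordinates outside $S$, so $n^{s-k}\sum_ch(c)=n\,u(c_b)=h(c_b)$. Also $h$ vanishes on the other members of $E$. Thus $L_E(h)=0$, and (8) holds for $F$, hence for $F_\tau$. □

**Lemma 3.** *The function $y$ of Lemma 2 is positive on admissible tuples.*

**Proof.** Put $\varepsilon=T^{-2}$ and $\omega(\sigma,H)=\prod_{e:H_e>0}\varepsilon B^{\xi_e}$, where $B$ is a large constant. Let $R_t$ be the maximum of $|m(\sigma,H)-[H=0]|/\omega(\sigma,H)$ over diagrams with $|V|=t$, and let $R=\max_t R_t$. Then $R_0=0$ and $|m(\sigma,H)|\le(R+1)\omega(\sigma,H)$.

We repeatedly use the following observation. Suppose that $j$ factors of $q_H$ are deleted, replaced by bounded functions of $\zeta_e$, or have their $\xi_e$ changed. Re-expanding these factors in the orthonormal basis multiplies the bound $(R+1)\omega$ by at most $O(1/\varepsilon)^j$. A factor that remains equal to 1 needs no re-expansion.

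We prove that

$$R_t\le R_{t-1}+O\big(\varepsilon+T^3n^{-1}\varepsilon^{-2s}\big)(R+1). \tag{9}$$

Closed diagrams contribute zero, so let $a$ have degree at most $s$ in $(\sigma,H)$. Let $D$ be the set of coordinates of $\sigma$ at which $a$ is not a singleton. On deleting $a$, a subset $D_1\subseteq D$ acquires rank one, say $d_e$ of them with type $e$. The other coordinates of $\sigma$ form a skeleton $\sigma_0$, and $r(\sigma)=r(\sigma_0)+|D|+|D_1|$.

Let $E$ range over the admissible tuples with skeleton $\sigma_0$ and the prescribed types on $D_1$. Let $Z_b(c)$ count the agreements of $c$ with $c_b$ at the coordinates of rank zero in $E$. Put

$$h_E(c)=[c\text{ joins the prescribed block at each coordinate of }D]\ \prod_b q^{\xi_{ab}}_{H_{ab}}(Z_b(c)).$$

This has degree at most $s$. Multiply (6), for $h_E$, by $n^{r(\sigma)-st}\prod_{e\not\ni a}q^{\xi_e}_{H_e}(\zeta_e(E)-d_e)$ and sum over $E$.

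*The left-hand side.* Suppose that $c$ joins a block at exactly $j$ further coordinates of positive rank in $E$, producing a skeleton $\sigma'$. The terms with $j=0$ give $m(\sigma,H)$.

Each further coordinate either belongs to $\sigma$ and raises its rank by one, or is new and raises its rank by two. There are $O(T^3)$ choices of the first kind and $O(nT^3)$ of the second. The factors $n^{r(\sigma)-r(\sigma')}$ thus sum to $O(T^3/n)^j$. At most $j+s$ non-constant factors of $q_H$ are affected. Hence the terms with $j\ge1$ total

$$O(T^3n^{-1}\varepsilon^{-s-1})(R+1)\,\omega(\sigma,H).$$

*The right-hand side.* Let $k'=k-|\sigma_0|-\sum_e\zeta_e(E)$. For a uniformly random word, the mean of $\prod_b(Z_b)_{j_b}$ is $(k')_j/n^j$, where $j=\sum_b j_b$. The corresponding factorial moments of the $\mu_\xi$ are 1.

A member $c_b$ of $E$ has $h_E(c_b)\ne0$ only if $\xi_{ab}=|D|$. In that case, $h_E(c_b)$ is a polynomial in $k'$ of degree $H_{ab}\le s-1-|D|$ with bounded coefficients. Consequently,

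$$L_E(h_E)=n^{s-|D|}\big(\chi+g(\zeta(E))\big),\qquad\chi=[H_{ab}=0\text{ for all }b],$$

where the polynomial $g$ has degree at most $s$ and the absolute values of its coefficients sum to $O(T^2/n)$.

By symmetry, prescribing the types on $D_1$ amounts to inserting the factor $\prod_e(\zeta_e)_{d_e}/(k-|\sigma_0|)_{|D_1|}$. The right-hand side is therefore

$$\big(1+O(T^2/n)\big)\,m\big(\sigma_0,(\chi+g)f\big),\qquad f=\prod_{e\not\ni a}(\zeta_e)_{d_e}\,q^{\xi_e}_{H_e}(\zeta_e-d_e).$$

Each monomial of $\chi+g$ leads to at most $2s$ affected factors. So this differs from $\chi\, m(\sigma_0,f)$ by $O(T^2n^{-1}\varepsilon^{-2s})(R+1)\omega(\sigma,H)$.

Finally, suppose that $\chi=1$, and expand $f=\sum\alpha_{H'}q_{H'}$ in the basis of $\sigma_0$. By (7), a factor with $d_e>0$ has constant coefficient $[H_e=0]$. Its other coefficients are bounded, and the corresponding terms carry the weight $\varepsilon B^{\xi_e-d_e}$. For large $B$, this gives

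$$\alpha_0=[H=0],\qquad \sum_{H'}|\alpha_{H'}|\,\omega(\sigma_0,H')\le(1+O(\varepsilon))\,\omega(\sigma,H).$$

This proves (9).

Summing (9) gives $R=O(T^{-1}+T^{4s+4}/n)(R+1)$, so $R=o(1)$. By orthonormality, the sum of $y$ over the tuples with data $(\sigma,\zeta)$ is

$$n^{s|V|-r(\sigma)}\prod_e\mu_{\xi_e}(\zeta_e)\sum_Hm(\sigma,H)q_H(\zeta).$$

The last sum is at least $1-R(1+O(\varepsilon))^{T^2}>0$. □

**Theorem 4.** *Let $s\ge2$, $n\ge n_0(s)$, $k>s$ and $1\le t\le n^{1/(4s+5)}$. Level $t$ of the Sherali–Adams hierarchy of $P_n^{(k,s)}$ is feasible if and only if $k\le n+s-1$.*

**Proof.** Necessity is Proposition 1. Lemmas 2 and 3 give sufficiency for $k=n+s-1$. For smaller $k$, assign to a set of shorter words the sum of $y$ over all ways of extending each of them to length $n+s-1$. Two distinct extensions of one word never occur in an admissible tuple, so (2) is preserved. □

In particular, for each $s\ge3$ and every large odd $n$, the polytope $P_{n;I}^{(n+s-1,s)}$ is empty [5], but none of these levels detects it.

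## 4. The planar assignment polytopes

Let $n$ be large, $p=1/n$ and $T=\lfloor n^{10^{-8}}\rfloor$. The *order* of a monomial is the number of vertices occurring in it.

A *solution* is a linear functional $\tilde E$ on the span of the monomials of order at most $T$ with two properties. It is invariant under permutations of the points and of the lines. It also vanishes on each product of a monomial with an equation of (4)–(5) that lies in this span. We first describe all solutions, then select one, and finally prove that it is non-negative on squares.

A *graph* is a set $V$ of at most $T$ vertices with a set $G$ of point–line edges. It is *free* if it has no 4-cycle. It is *closed* if $V\ne\emptyset$ and all degrees are at least three. We write $G+IJ$ for the result of adding the missing edges between $I$ and $J$.

**Lemma 5.** *A solution is determined by $\tilde E1$ and by the values $\tilde Ez^G$ on the isomorphism types of closed free graphs. These values can be chosen arbitrarily.*

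**Proof.** Let $\iota(G)$ be $\tilde Ez^G$ times the number of side-preserving injections of $V$ into the set of all vertices. By (4), $\iota$ vanishes on non-free graphs. Equations (5) say that, for each vertex $v$ with neighbourhood $J$, $|J|\le2$,

$$\iota(G)=\lambda_{|J|}\,\iota(G-v)-\sum_{v^*}\iota(G-v+v^*J), \tag{10}$$

where $v^*$ runs over the vertices of $V-v$ on the side of $v$. This gives uniqueness. For existence, we use induction on $|V|$ and make two checks.

First, the right-hand side vanishes if $G$ is not free. This is clear unless $G-v$ is free and $J$ is a pair with a common neighbour in $G-v$. In that case, this neighbour contributes $\iota(G-v)$ to the sum, and every other $v^*$ creates a 4-cycle.

Second, two vertices $v,v'$ of degree at most two give the same value. Let $G''=G-v-v'$. If they are non-adjacent, apply (10) at $v'$ to every term on the right except the possible term $v^*=v'$. The result is symmetric in $v,v'$.

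If they are adjacent, let their neighbourhoods be $I\cup\{v'\}$ and $I'\cup\{v\}$, and apply (10) at $v'$ to every term. Apart from an expression symmetric in $v,v'$, we obtain

$$\lambda_{|I|+1}\lambda_{|I'|}\,\iota(G'')-n|I'|\,\iota(G''+II').$$

This is symmetric if $|I|=|I'|$. Otherwise the two values agree because $N=(n+1)^2-n$. □

Let $\langle V,G\rangle$ be $z^G$ times the product of $1-z_e$ over the other point–line pairs in $V$. Put $\rho(G)=p^{-|G|}\tilde E\langle V,G\rangle$, which vanishes unless $G$ is free.

Let $G$ be a graph on $V-v$, and let $J$ consist of at most two of its vertices on the side opposite to $v$. Multiplying (5) by $\langle V-v,G\rangle$ gives

$$\sum_Xp^{|X|}\rho\big(G+v(J\cup X)\big)=\kappa_J(G)\rho(G),\qquad\kappa_J(G)=\frac{\lambda_{|J|}-c_J}{(N-c_\emptyset)\,p^{|J|}}. \tag{11}$$

Here $X$ runs over the subsets of $V\setminus J$ on the side opposite to $v$. The number $c_J$ counts the vertices of $V-v$ on the side of $v$ that are adjacent to all of $J$.

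For disjoint edge sets $K,G$ on $V$, define

$$D(K,G)=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\rho(G\cup K').$$

We call $(K,G)$ a *state* if $K\cup G$ is free. For $Q\subseteq K$,

$$D(K,G)=\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}D(K\setminus Q,G\cup Q'). \tag{12}$$

If $Q$ contains all edges of $K$ that lie on 4-cycles of $K\cup G$, then each term of (12) is zero or belongs to a state.

Next, we introduce the potential. Let

$$\gamma=10^{-3},\quad\theta=\tfrac12-\gamma,\quad\beta=10^{-4},\quad\eta=10^{-7},$$

$$w(0)=0,\quad w(1)=\tfrac38,\quad w(2)=\tfrac58,\quad w(j)=1\ \ (j\ge3).$$

The function $w$ is subadditive and satisfies $w(j)\le3j/8$. Writing $d_Q$ for degrees in an edge set $Q$, put

$$\varphi(Q)=\sum_uw(d_Q(u))-\theta|Q|.$$

Then $\varphi$ is subadditive on disjoint unions. An edge of a graph is *light* if both its ends have degree at most $1/\beta$, and *heavy* otherwise. For a state, define

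$$\Phi(K,G)=\max_{Q\subseteq K}\Big(\varphi(Q)-\beta\sum_{u\text{ meeting }Q}d_{K\cup G}(u)\Big)+\eta\cdot\#\{\text{edges of }K\text{ light in }K\cup G\},$$

$$\omega(K,G)=2^{|K|}n^{-\Phi(K,G)}.$$

Deleting an edge of $G$ does not decrease $\Phi$. Moving a light edge from $G$ to $K$ increases it by at least $\eta$.

Moving a heavy edge from $K$ to $G$ leaves $\Phi$ unchanged, since a maximising $Q$ contains no heavy edge. Indeed, removing the edges of $Q$ at a vertex of degree greater than $1/\beta$ lowers $\varphi$ by at most 1 and lowers the subtracted term by more than 1.

**Lemma 6.** *Let $v$ have neighbourhood $J$, $|J|\le2$, in a free graph, and let $X\ne\emptyset$ be a set of vertices on the side opposite to $v$. Suppose that every edge of $Q$ meets $v$ or lies on a path of length two between vertices of $J\cup X$. Then $\varphi(Q)\le0.95|X|$.*

**Proof.** Put $j=|X|$ and $S=J\cup X$. If $|J|=1$, attach a new pendant vertex to $v$ and add it to $J$. Now $|S|\le j+2$, and every edge of $Q$ joins $S$ to a vertex with at least two neighbours in $S$. Each pair in $S$ has at most one common neighbour, so $d_Q(u)\le j+1$ for $u\in S$.

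We have

$$\varphi(Q)=\sum_u\big(w(d_Q(u))-\tfrac14d_Q(u)\big)+\gamma|Q|.$$

A summand is at most $\frac18$ if $d_Q(u)\le2$, and at most $\frac14$ in any case. A vertex outside $S$ with $r\ge2$ neighbours in $S$ thus contributes at most $\frac18\binom r2$, and such vertices contribute at most $\frac18\binom{j+2}2$ in total. For $j=1,2,3$, this bounds $\varphi(Q)$ by

$$\tfrac38+\tfrac38+6\gamma,\qquad \tfrac68+1+12\gamma,\qquad \tfrac{10}8+\tfrac54+20\gamma,$$

respectively. For $j\ge4$, use $w(d)\le3d/8$ outside $S$ to get

$$\varphi(Q)\le\sum_{u\in S}\big(w(d_Q(u))-(\tfrac18-\gamma)d_Q(u)\big)\le(j+2)(\tfrac58+3\gamma).$$

Each of these bounds is at most $0.95j$. □

**Proposition 7.** *There is a solution with $\tilde E1=1$ such that, uniformly over all states,*

$$|D(K,G)-[K=\emptyset]|=o(1)\,\omega(K,G).$$

*In particular, $\rho=1+o(1)$ on free graphs, and $|D|\le2\omega$ on states.*

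**Proof.** We impose one linear condition for each type of closed free graph:

$$D(K,G)=[K=\emptyset]\,\tilde E1\quad\text{if }K\cup G\text{ is closed and }K\text{ is the set of its light edges.} \tag{13}$$

Consider any solution satisfying (13), with $\tilde E1=\alpha\in\{0,1\}$. The *ratio* of a state is $|D(K,G)-\alpha[K=\emptyset]|/\omega(K,G)$. Let $R$ be the largest ratio, so that $|D|\le(R+\alpha)\omega$.

We prove that $R=o(1)(R+\alpha)$. For $\alpha=0$, this forces $\tilde E=0$. By Lemma 5, (13) is then a non-singular square system, so it has a solution with $\alpha=1$. For that solution $R=o(1)$, as required.

The state on no vertices and the states in (13) have ratio zero. We show that the ratio of any other state exceeds that of some state with smaller $|V|+2|K|+|G|$ by at most $O(n^{-\eta})(R+\alpha)$. This suffices, because that quantity is at most $T^2$ and $T^2n^{-\eta}=o(1)$.

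(i) *$K\cup G$ is closed and $K$ contains a heavy edge $e$.* We have

$$D(K,G)=D(K-e,G+e)-D(K-e,G),$$

and both new states have weight at most $\omega(K,G)/2$. The ratio is at most the larger of their ratios.

(ii) *$K\cup G$ is closed and $G$ contains a light edge $e$.* We have

$$D(K,G)=D(K,G-e)+D(K+e,G-e).$$

The first new state has weight at most $\omega(K,G)$, and the second at most $2n^{-\eta}\omega(K,G)$.

(iii) *Some vertex $v$ has neighbourhood $J$ in $K\cup G$ with $|J|\le2$.* Let $J_G$ be its neighbourhood in $G$, and obtain $K_0,G_0$ by deleting $v$. Then

$$D(K,G)=\sum_{J_G\subseteq J'\subseteq J}(-1)^{|J\setminus J'|}D(K_0,G_0+vJ').$$

Apply (11), with $J'$ in place of $J$, to each graph $G_0\cup K'$, $K'\subseteq K_0$. If $|J'|=2$, then $c_{J'}=0$ by freeness. Hence $\kappa_{J'}=1+O(T/n)$, independently of $K'$, except for an additional term $O(1/n)\,d_{K'}(u)$ when $J'=\{u\}$. The coefficient of this term is also independent of $K'$. It follows that

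$$\begin{aligned}D(K,G)={}&[J_G=J]\,D(K_0,G_0)+O(T/n)\,D(K_0,G_0)+\sum_{e\in K_0\text{ meeting }J}O(1/n)\,D(K_0-e,G_0+e)\\&-\sum_{J'}(-1)^{|J\setminus J'|}\sum_{X\ne\emptyset}p^{|X|}D\big(K_0,G_0+v(J'\cup X)\big).\end{aligned} \tag{14}$$

If $J_G=J$, then $K_0=K$, and the first term belongs to a smaller state of weight at most $\omega(K,G)$. If $J_G\ne J$, that term is absent and $K\ne\emptyset$. It remains to bound the other terms.

In the second and third terms, $K$ loses a subset of a path with at most three edges, all meeting $J$, and no degree increases. Any such subset has $\varphi\le\frac12+3\gamma$. By subadditivity, $\Phi$ drops by at most $\frac12+3\gamma+2\eta/\beta<0.96$. These terms total $O(Tn^{-0.04})(R+\alpha)\omega(K,G)$.

For a term indexed by $X$, let $Q$ consist of the edges of $K$ that meet $v$ or lie on a path of length two in $K\cup G$ between vertices of $J\cup X$. Every 4-cycle in this term passes through $v$. Applying (12) to $Q\cap K_0$ therefore leaves at most $2^{|Q|}$ states, each with first component $K\setminus Q$.

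In these states, the degrees outside $v$ have increased only on $X$, and by at most one. Every light edge of $K$ that has been lost or has become heavy meets $J\cup X$. By Lemma 6 and subadditivity, $\Phi$ has dropped by at most

$$0.95|X|+\beta|X|+(|X|+2)\eta/\beta\le0.96|X|.$$

The factor $2^{|K|}$ in $\omega$ absorbs the number of states. So the term is at most $n^{-0.04|X|}(R+\alpha)\omega(K,G)$ in absolute value. Summing over $J'$ and $X$ gives $O(Tn^{-0.04})(R+\alpha)\omega(K,G)$, which completes the proof. □

We now fix this solution and put $d=\lfloor T/4\rfloor$. Fix also a set $U$ of at most $d$ vertices and a free graph $G_0$ on $U$.

A *flag* $(W,H)$ consists of a set $W$ of at most $d$ vertices outside $U$ and a set $H$ of edges on $U\cup W$, each meeting $W$. We require that $G_0\cup H$ is free and that every vertex of $W$ has degree at least three in $H$. Put

$$\psi_{W,H}=p^{|H|/2}\sum_{G\subseteq H}(-1)^{|H\setminus G|}p^{-|G|}\,\langle U\cup W,\,G_0\cup G\rangle .$$

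**Lemma 8.** *The matrix with entries $\tilde E(\psi_{W,H}\psi_{W',H'})$, indexed by the flags, is positive definite.*

**Proof.** For two flags, let $Z=U\cup(W\cap W')$, $Y=W\setminus W'$ and $Y'=W'\setminus W$. Call the $m=|Y|+|Y'|$ vertices of $Y\cup Y'$ *private*. Let $H_Z,H'_Z$ be the parts of $H,H'$ inside $Z$, and let $K$ consist of all their other edges. Every private vertex has degree at least three in $K$.

A product of two indicators $\langle\cdot,\cdot\rangle$ vanishes unless they agree on $Z$. If they agree, it is a sum over the sets $X$ of edges between $Y$ and $Y'$. This gives

$$p^{-|G_0|}\tilde E(\psi_{W,H}\psi_{W',H'})=\sum_{G\subseteq H_Z\cap H'_Z}\pm\,p^{(|H_Z\setminus G|+|H'_Z\setminus G|)/2}\sum_Xp^{|K|/2+|X|}D(K,G_0\cup G\cup X). \tag{15}$$

We claim that

$$n^m\,p^{|K|/2+|X|}\,|D(K,G_0\cup G\cup X)|\le2^{|K|+1}\,n^{-\gamma(|K|+|X|)/2}. \tag{16}$$

Let $F=K\cup G_0\cup G\cup X$. Let $Q$ consist of the edges of $K$ that meet $Z$ or lie on a 4-cycle of $F$. The edges of $K\setminus Q$ meet only private vertices, whose degrees in $F$ sum to at most $2|K|+2|X|$. By (12) and Proposition 7,

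$$|D(K,G_0\cup G\cup X)|\le2^{|K|+1}n^{-\varphi(K\setminus Q)+2\beta(|K|+|X|)}.$$

Each private vertex $u$ has $1\le w(d_{K\setminus Q}(u))+w(d_Q(u))$. Therefore (16) follows once we show that

$$\sum_{u\text{ private}}w(d_Q(u))\le\theta|Q|+0.8|X|. \tag{17}$$

Indeed, the resulting exponent of $n$ is at most $-\gamma|K|-0.2|X|+2\beta(|K|+|X|)$.

*Proof of (17).* Call a private vertex *marked* if it meets $X$. Let $uv\in Q$ have two private ends, say both in $Y$. It lies on a 4-cycle $u,v,a,b$ of $F$. Since $F$ is free on $U\cup W$, one of $a,b$ belongs to $Y'$. Hence $u$ or $v$ is marked.

Suppose that $u$ is unmarked. Then $b\notin Y'$, so $a\in Y'$, $va\in X$ and $ub\in Q$. In particular, $d_Q(u)\ge2$. If $u$ has no edge to $Z$, then $b\in Y$ and $ab\in X$. In that case, the component of $v$ in $X$ has at least two edges.

Each edge of $Q$ distributes a charge of $\theta$ as follows.

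- An edge with one private end gives it $\theta$.
- An edge with two marked ends gives each $\theta/2$.
- An edge $uv$ with $u$ unmarked and $v$ marked gives them $\frac14+\gamma$ and $\frac14-2\gamma$, respectively, if $u$ has an edge to $Z$. Otherwise it gives them $\frac13$ and $\frac16-\gamma$.

In addition, each edge of $X$ shares $0.8$ equally among the vertices of its component in $X$.

Consider a private vertex of degree $j$ in $Q$.

- If it is unmarked and has an edge to $Z$, it receives at least $\theta+(j-1)(\frac14+\gamma)$.
- If it is unmarked with no edge to $Z$, then $j\ne1$ and it receives $j/3$.
- If its component in $X$ is a single edge, it receives at least $0.4+j(\frac14-2\gamma)$.
- If its component in $X$ is larger, it receives at least $\frac8{15}+j(\frac16-\gamma)$.

In each case it receives at least $w(j)$. This proves (17), and hence (16).

*Diagonal dominance.* Fix $(W,H)$, and multiply the entry (15) in column $(W',H')$ by $n^{|W|-|W'|}$. This is a similarity transformation of the matrix.

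For given $Y$ and $|Y'|$, there are at most $(3n^2)^{|Y'|}$ choices of $Y'$. Together with the factor $n^{|Y|-|Y'|}$, this contributes at most $3^mn^m$. For given $Z$, the first power of $p$ in (15), summed over all $G\subseteq H_Z$ and all $H'_Z\supseteq G$, is at most $(1+n^{-1/2})^{2T^2}=1+o(1)$.

If $m\ge1$, then $j=|K|+|X|\ge m$, and the remaining data can be chosen in $T^{O(j)}$ ways. By (16), all terms with $m\ge1$ have total absolute value at most

$$\sum_{j\ge1}\big(T^{O(1)}n^{-\gamma/2}\big)^j=o(1).$$

If $m=0$, the term with $H'=G=H$ is $\rho(G_0\cup H)=1+o(1)$, and the others total $o(1)$.

By Gershgorin's theorem, all eigenvalues have positive real part. The original matrix is symmetric, so it is positive definite. □

**Theorem 9.** *Let $c=10^{-9}$. For every sufficiently large $n$, the incidence equations (4)–(5) have a pseudo-expectation of degree $\lceil n^c\rceil$.*

**Proof.** We show that $\tilde Eq^2\ge0$ for every combination $q$ of monomials of order at most $d$. This suffices, because a monomial of degree $j$ has order at most $2j$.

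Suppose otherwise. The moment matrix on these monomials has an eigenspace with negative eigenvalue, and this space is invariant under permutations of points and of lines. The orthogonal projection $q$ of some monomial onto it is non-zero. If $U$ is the vertex set of that monomial, then $q$ is invariant under the pointwise stabiliser $\Gamma_U$ of $U$, and $\tilde Eq^2<0$.

Modulo (4), the polynomials $\langle U,G_0\rangle$ are orthogonal idempotents with sum 1. Hence $\tilde E(\langle U,G_0\rangle q)^2<0$ for some $G_0$, which must be free.

Let $\mathcal S$ be the space of polynomials $\langle U,G_0\rangle q'$, where $q'$ is $\Gamma_U$-invariant and each of its monomials has at most $d$ vertices outside $U$. We take $\mathcal S$ modulo the consequences of (4)–(5) of order at most $2d$. The form $\tilde E(\cdot\,\cdot)$ is well defined on $\mathcal S$, since $4d\le T$.

The space $\mathcal S$ is spanned by orbit sums of the polynomials $\langle U,G_0\rangle z^H$. Such a sum vanishes if $G_0\cup H$ is not free. If a vertex outside $U$ has degree at most two in $H$, summing (5) over its position, as in (10), expresses the orbit sum through ones with fewer vertices. Thus $\dim\mathcal S$ is at most the number of $\Gamma_U$-orbits of flags.

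The orbit sums of the $\psi_{W,H}$ lie in $\mathcal S$, and their Gram matrix is positive definite by Lemma 8. They are therefore a basis of $\mathcal S$, and the form is positive definite on $\mathcal S$. This is a contradiction. □

An infeasible system of bounded degree in $N^2$ binary variables is always refuted in degree $O(N^2)$ [11]. Hence, whenever $n$ is large and no plane of order $n$ exists, the least degree of a refutation lies between $n^c$ and $O(n^4)$. By [4], this applies to every large $n\equiv6\pmod8$.

Next, we transfer the bound to the assignment variables.

**Corollary 10.** *For every sufficiently large $n$ and every $4\le k\le n+1$, the system (3) has a pseudo-expectation of degree $\lceil n^c\rceil$.*

**Proof.** We may assume that $k=n+1$, since smaller values give subsystems. Let $\mathcal T$ be the tree with root $\infty$, children $1,\dots,k$, and the elements of $M_i$ as the children of $i$.

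A *frame* of a subtree $\Lambda\ni\infty$ is an injection $f$ that sends $\infty$ and the symbols to points, and the indices to lines. Let $z^f$ be the product of the variables on the images of the edges of $\Lambda$. A second point on two lines through $f(\infty)$ creates a 4-cycle. Together with (5), this shows that, if a leaf is added to $\Lambda$, then modulo the equations

$$\sum_{f'\text{ extending }f}z^{f'}=a\,z^f, \tag{18}$$

where $a$ is the number of children of the leaf's parent that lie outside $\Lambda$. In particular, $\tilde Ez^f>0$.

Let $g$ be a monomial in the variables of (3) whose symbols lie in $\Lambda$. Obtain $g^f$ by substituting $\sum_l\prod_{m\in m^S}z_{f(m)l}$ for $x_{m^S}$, where $l$ runs over the lines. Define

$$\tilde E'g=\tilde E(z^fg^f)/\tilde Ez^f.$$

By symmetry and (18), this does not depend on $f$ or $\Lambda$. Throughout, orders exceed degrees by at most a constant factor, so they stay below $d$.

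The first two families of (3) hold by (4) and (5). For the third, (18) turns the sum over $m\in M_i$ into a sum over the points of $f(i)$ other than $f(\infty)$. By (4), a line through the points $f(m^S)$ differs from $f(i)$ and misses $f(\infty)$. By (5), it contains exactly one of these points.

For positivity, the projection argument of Theorem 9 applies to the automorphism group of $\mathcal T$. So we may assume that $q$ is invariant under the pointwise stabiliser of a subtree $\Lambda$ of size $O(\deg q)$. Then $q$ is a combination of sums of a monomial $g$ over all embeddings in $\mathcal T$, fixing $\Lambda$, of a larger subtree.

Fix a frame $f$ of $\Lambda$. Obtain $\hat q$ by replacing each such sum by $\sum z^{f'}g^{f'}$, taken over the frames $f'$ of the larger subtree that extend $f$. Expand $q^2$ and $\hat q^2$, and sort the terms according to which labels coincide. In $\hat q^2$, a coincidence that does not respect the tree creates a 4-cycle. By (18), every other class contributes equally to the two sides of

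$$\tilde E'q^2=\tilde E\hat q^2/\tilde Ez^f.$$

The right-hand side is non-negative by the proof of Theorem 9. □

## 5. Concluding remarks

This work shows that, for large orders, lift-and-project methods need a polynomial number of levels to go beyond Bush's bound. The linear result holds for every fixed $s\ge2$, in the original variables of [2]. The semidefinite result holds for $s=2$, in the incidence formulation and in formulation (3). The exponents have not been optimised, and the required orders are far too large to say anything about $n=10$ or $n=12$. Methods that use integrality directly, such as Chvátal–Gomory rounding, are not covered.

Two questions remain. The first is whether the semidefinite bound extends to $s\ge3$ for all $k\le n+s-1$, and to the Lasserre hierarchy on the $n^k$ variables of (1). The second is the exact exponent of the degree needed at the Bruck–Ryser orders.

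## References

[1] G. Appa, D. Magos, I. Mourtos, An LP-based proof for the non-existence of a pair of orthogonal Latin squares of order 6, Oper. Res. Lett. 32 (2004) 336–344.

[2] G. Appa, D. Magos, I. Mourtos, On multi-index assignment polytopes, Linear Algebra Appl. 416 (2006) 224–241.

[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, SIAM J. Comput. 48 (2019) 687–735.

[4] R.H. Bruck, H.J. Ryser, The nonexistence of certain finite projective planes, Canad. J. Math. 1 (1949) 88–93.

[5] K.A. Bush, Orthogonal arrays of index unity, Ann. Math. Statist. 23 (1952) 426–434.

[6] D.G. Glynn, Rings of geometries II, J. Combin. Theory Ser. A 49 (1988) 26–66.

[7] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

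[8] M. Hall, Projective planes, Trans. Amer. Math. Soc. 54 (1943) 229–277.

[9] D. Kunisky, X. Yu, The sum-of-squares complexity of linear-algebraic principles, arXiv:2611.05250, 2026.

[10] C.W.H. Lam, L. Thiel, S. Swiercz, The non-existence of finite projective planes of order 10, Canad. J. Math. 41 (1989) 1117–1123.

[11] J.B. Lasserre, An explicit equivalent positive semidefinite program for nonlinear 0–1 programs, SIAM J. Optim. 12 (2002) 756–769.

[12] Z.-Q. Liao, W.-H. Yu, Nonexistence of strongly regular graphs via multipoint spherical semidefinite bounds, arXiv:2609.37901, 2026.

[13] M. Matolcsi, M. Weiner, Character tables and the problem of existence of finite projective planes, arXiv:1709.06149, 2017.

[14] A. Potechin, Sum of squares lower bounds from symmetry and a good story, in: Proc. 10th Innovations in Theoretical Computer Science Conference, 2019.

[15] A. Raymond, J. Saunderson, M. Singh, R.R. Thomas, Symmetric sums of squares over $k$-subset hypercubes, Math. Program. 167 (2018) 315–354.

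[16] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.
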